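\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}{\noindent{\bf Proof:\ }}{\hfill$\blacksquare$\par\bigskip}
\newcommand{\call}[2]{\ensuremath{\mathrm{CALL}_{#1,#2}}}

\title{Generalised gossiping: a short proof of optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the generalised gossip problem, $n$ agents make two-way calls, sharing all
they know, until everybody knows that everybody knows \ldots\ all the secrets,
to a given depth $d\ge1$. Cooper, Herzig, Maffre, Maris and R\'egnier showed
that this takes at least $(d+1)(n-2)$ calls on any communication graph, and
that this number suffices if $n\ge4$ and the graph contains $K_{2,n-2}$. Their
lower bound quotes the classical $2n-4$ theorem, which is its hardest part. We
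give a short proof of the whole result, the classical theorem included. For
$d=1$ and $n\ge5$, we rewrite any solution on the complete graph, keeping its
length, so that two agents call each other twice. Merging these two agents
gives an induction on $n$. An exchange of four calls takes the place of the
counting arguments in the standard proof of Baker and Shostak.
\end{abstract}

\section{Introduction}

Each of $n$ agents starts with a secret of its own, and two agents who call
each other pool everything they know. The gossip problem asks how many calls
it takes for every agent to learn every secret. For $n\ge4$ the answer is
$2n-4$. The lower bound was found independently by Tijdeman~\cite{Tij}, by
Baker and Shostak~\cite{BS} and by Hajnal, Milner and Szemer\'edi~\cite{HMS};
see~\cite{HHL} for a survey of variants.

Agents can also tell each other who knows what. One may then ask that everybody
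know that everybody knows the secrets (depth 2), and so on to any depth $d$.
Herzig and Maffre~\cite{HM} attained depth $d$ in $(d+1)(n-2)$ calls when
$n\ge4$ and all pairs can communicate. Cooper et al.~\cite[Proposition~3 and
Theorem~4]{CHMMR} extended this to graphs containing $K_{2,n-2}$ and proved that
no graph allows fewer calls. Their lower bound is a brief induction on $d$
whose base case, the $2n-4$ theorem, is quoted. To simplify the complete proof,
one therefore has to simplify the classical theorem.

We prove the classical theorem from one observation: if two agents call each
other twice, then merging them saves one agent and two calls. Two rewriting
steps produce such a pair. The first starts from any call whose parties already
have a secret in common. It yields a reduction which is due to
Tijdeman~\cite{Tij} (see~\cite[Section~1.1]{CCS}). The second step is our
contribution: if there is no such call and $n\ge5$, we create one by deleting
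four calls and appending four others. No degrees or connected components are
counted, and we do not even need the fact that $n-1$ calls are required to
inform one agent. The protocol and the induction on $d$ are trimmed versions of
those in~\cite{CHMMR}, proved here in full.

Section~\ref{sec:model} fixes the model. Section~\ref{sec:protocol} gives the
protocol and Section~\ref{sec:lower} proves the lower bound.
Section~\ref{sec:discussion} compares the argument with earlier proofs.

\section{Epistemic fluents and the gossip problem}\label{sec:model}

We work in the model of~\cite{CHMMR}. The agents are the vertices $1,\ldots,n$
of a graph $G$, and $s_j$ is the secret of agent $j$. A \emph{fluent} of
\emph{depth} $r\ge0$ is an expression $K_{i_1}\cdots K_{i_r}s_j$. Agent $i$
\emph{knows} a fluent $f$ when $K_if$ is true. Initially, the true fluents are
those with $r=0$ or $i_r=j$.

Each edge $\{i,j\}$ of $G$ allows a call \call{i}{j}, which we often shorten to
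$ij$. For every fluent $g$ known beforehand to $i$ or to $j$, this call makes
true all the fluents
\begin{equation}\label{eq:call}
K_{i_1}\cdots K_{i_r}\,g \qquad (r\ge1,\ \ i_1,\ldots,i_r\in\{i,j\}),
\end{equation}
and it changes nothing else. In particular, its two parties know the same
fluents just afterwards. A \emph{solution} of Gossip$_G(d)$ is a sequence of
calls after which all fluents of depth at most $d$ are true.

\emph{A known fluent is true.} This holds initially. It is preserved by a call,
since removing the first operator from~\eqref{eq:call} leaves either another
fluent of the form~\eqref{eq:call} or $g$, which was already known.

\section{A protocol for arbitrary depth}\label{sec:protocol}

We use a special case of the protocol of~\cite{CHMMR}, with a single invariant
for odd and even passes.

\begin{proposition}\label{prop:protocol}
Let $n\ge4$ and $d\ge1$. If $G$ contains $K_{2,n-2}$, then Gossip$_G(d)$ has a
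solution with $(d+1)(n-2)$ calls.
\end{proposition}

\begin{proof}
Let the parts of $K_{2,n-2}$ be $\{1,2\}$, the \emph{hubs}, and
$\{3,\ldots,n\}$. Make $d+1$ passes of $n-2$ calls:
\begin{center}
\begin{tabular}{ll}
odd passes:  & \call{1}{3}, then \call{2}{x} for $x=4,\ldots,n$;\\
even passes: & \call{2}{3}, then \call{1}{x} for $x=n,\ldots,4$.
\end{tabular}
\end{center}
We claim that after pass $r$, every fluent of depth $r-1$ is known to some hub.
This is clear for $r=1$. Suppose that a hub knows $f$ after pass $r$. So does
its last partner, who is the first partner of the other hub in pass $r+1$.
Hence every call of pass $r+1$ has a party who already knows $f$. Each agent $x$
takes part in one of these calls, after which the hub in that call knows
$K_xf$. This proves the claim. After pass $d+1$, all fluents of depth at most
$d$ are thus known, and so true.
\end{proof}

\section{Minimising the number of calls}\label{sec:lower}

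For a lower bound we may take $G$ to be the complete graph. We begin with depth
1, where all that matters is the set of secrets each agent knows, and a call
gives both parties the union of their sets. An \emph{expert} is an agent who
knows all the secrets. A sequence of calls is \emph{complete} if it makes
everybody an expert. A call \emph{overlaps} if its parties know a common secret
just before it.

Suppose that two agents know exactly the same secrets at some moment. To
\emph{interchange} them is to swap their names in all later calls. This keeps a
complete sequence complete, since from that moment on the new run is the old
one with two names swapped. In the next two propositions the set of agents is
fixed.

\begin{proposition}\label{prop:twice}
If a complete sequence has an overlapping call, then in some complete sequence
of the same length two agents call each other twice.
\end{proposition}

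\begin{proof}
Among all complete sequences of this length, choose one with $t$ as small as
possible such that two agents $i,j$ know a common secret $s$ after $t$ calls and
call each other later. No secret is shared initially, so $t\ge1$. By
minimality, one of the two, say $i$, learns $s$ in the $t$th call, from some
agent $k$. If $k\ne j$, interchange $i$ and $k$ just after this call. The later
call $ij$ becomes $kj$, and both $k$ and $j$ know $s$ after $t-1$ calls, which
contradicts minimality. So $k=j$, and $i,j$ call each other twice.
\end{proof}

\begin{proposition}\label{prop:four}
Let $n\ge3$. A complete sequence with no overlapping call has at least four
calls. If moreover $n\ge5$, then some complete sequence of the same length has
an overlapping call.
\end{proposition}

\begin{proof}
Let $ab$ be the last call whose parties are not experts just after it. (There is
such a call, for instance the first.) Let $X$ be the set of secrets they then
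know, and $Y\ne\emptyset$ its complement. Every later call makes its parties
experts, and any call by an expert would overlap. So each agent makes at most
one call after $ab$.

Agents $a$ and $b$ do each need one more call, say $aa'$ and $bb'$. These calls
do not overlap, so $a'$ and $b'$ come to them knowing exactly $Y$. It follows
that $a,b,a',b'$ are distinct, and that $a'$ and $b'$ both know exactly $Y$
already at the time of $ab$.

As $a'$ and $b'$ started with different secrets, some call before $ab$ involves
one of them. Take the last such call; by symmetry it is $a'c$ for some $c$.
Just after it, $c$ and $b'$ both know exactly $Y$, and in particular
$c\notin\{a,b\}$. If $c\ne b'$, interchange $c$ and $b'$ at this moment. The only
later call of $c$ is then $bc$, and we write $b'$ for $c$ from now on. In either
case we have a complete sequence of the same length in which the four calls
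\[
a'b',\qquad ab,\qquad aa',\qquad bb'
\]
make up the last two calls of each of $a,b,a',b'$.

Delete these four calls. No remaining call comes after a deleted call of either
of its parties, so all the other agents still become experts. If $n\ge5$, let $e$
be one of them and append
\[
ea,\qquad eb,\qquad ea',\qquad eb'.
\]
The result is complete, has the original length, and its last call overlaps.
\end{proof}

\begin{theorem}\label{thm:main}
For every graph $G$ on $n$ vertices and every $d\ge1$, each solution of
Gossip$_G(d)$ has at least $(d+1)(n-2)$ calls.
\end{theorem}

\begin{proof}
\emph{Depth $1$.} Suppose that some complete sequence has length $m<2n-4$, and
take $n$ least with this property. Then $n\ge3$. We may assume that some call
overlaps: otherwise Proposition~\ref{prop:four} gives $m\ge4$, hence $n\ge5$,
and its second part applies. By Proposition~\ref{prop:twice}, we may then assume
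that two agents $i,j$ call each other twice. Delete all calls $ij$, let $i$ make
the other calls of $j$, and discard $j$ and $s_j$. Leaving $s_j$ aside, at every
moment $i$ knows all that $i$ or $j$ used to know, and the others know all that
they used to know. We obtain a complete sequence for $n-1$ agents of length at
most $m-2<2(n-1)-4$, a contradiction.

\emph{From depth $d-1$ to depth $d\ge2$.} We may assume $n\ge3$. In a solution of
Gossip$_G(d)$, let $t$ be least such that the first $t$ calls solve
Gossip$_G(d-1)$. By induction, $t\ge d(n-2)>0$. Some fluent $f$ of depth at most
$d-1$ first becomes true in the $t$th call, say $ij$. Nobody knew $f$ while it
was false. So, by~\eqref{eq:call}, just after this call the agents who know $f$
are exactly $i$ and $j$, and $f$ begins with $K_i$ or $K_j$.

A later call between two agents who do not know $f$ cannot teach it to either of
them. Indeed, neither is $i$ or $j$, so~\eqref{eq:call} could do this only with
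$g=f$. Each later call therefore adds at most one agent who knows $f$. All $n$
agents know $f$ at the end, so there are at least $t+(n-2)\ge(d+1)(n-2)$ calls.
\end{proof}

The induction on $d$ follows~\cite{CHMMR}, except that it tracks one fluent $f$
in place of the conjunction of all goals of depth $d-1$. This avoids the
assertion made there that the parties of the $t$th call know the whole
conjunction, which can fail: the calls $12,34,13,24$ attain depth 1 for four
agents but leave $K_2K_1s_3$ false.

\section{Discussion and conclusion}\label{sec:discussion}

Proposition~\ref{prop:protocol} and Theorem~\ref{thm:main} show that the optimum
for Gossip$_G(d)$ is exactly $(d+1)(n-2)$ whenever $n\ge4$, $d\ge1$ and $G$
contains $K_{2,n-2}$. No outside result has been used. The one-way, parallel and
negative-goal variants studied in~\cite{CHMMR} are separate problems and are not
treated here.

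The simplest earlier complete proof known to us combines the induction
of~\cite{CHMMR} with the argument of Baker and Shostak~\cite{BS}, whose steps
were recently reused by Williams~\cite{Wil}. That argument first reroutes calls
along a cycle to show that, in a smallest counterexample, nobody hears their own
secret back. It then needs four more steps:
\begin{enumerate}
\item the agents' first calls and last calls form two disjoint perfect matchings;
\item the remaining calls form a graph with at least five components;
\item each agent's degree is bounded below by counting the calls that carry
information to it, those that carry information from it, and those that do
neither;
\item the components supply calls of the last kind, and summing the degrees gives
a contradiction.
\end{enumerate}
In our proof, Proposition~\ref{prop:twice} and the merging of two agents do the
work of the rerouting. The four further steps are all replaced by
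Proposition~\ref{prop:four}, which looks only at the last two calls of four
agents. Nor do we need the commutation of calls and the analysis of components
on which the proofs in~\cite{HMS,KS} rest.

The closest earlier proof in outline is Tijdeman's~\cite{Tij}, which also shows
that a smallest counterexample has no overlapping call. To our recollection, the
interchange of two agents is used both there and by Hurkens~\cite{Hur}. Merging
agents is likewise a standard device; see for example~\cite{BK}. We claim none of
these ideas. We have not seen the exchange of Proposition~\ref{prop:four}
elsewhere. However, we could not consult the texts of~\cite{Tij,Hur}, so our
comparison with those two papers rests on the account of Tijdeman's proof
in~\cite{CCS} and on memory.

Complete sequences without overlapping calls have been studied in their own right
by West~\cite{West} and Seress~\cite{Ser}, and the sharp lower bound on their
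length has a long proof (see~\cite[Section~3.5]{CCS}).
Proposition~\ref{prop:four} shows that the gossip theorem needs no estimate of
this kind: with five or more agents, every such sequence can be traded for an
equally long one that has an overlap.

\end{document}
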